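# The exact range of the product and simultaneous stability theorems for Z-transformations

Claude

*Autonomous unpublished manuscript*

**Abstract** Gowda and Tao proved that if a proper cone $K$ contains its dual, then every product of positive stable **Z**-transformations on $K$ has the **Q**-property. For each number of factors, we find all proper cones on which this conclusion holds. For two factors, they are the cones that contain their duals and the isotone projection cones. For three or more factors, they are the cones that contain their duals and the cones of dimension at most two. Gowda and Tao also proved that finitely many commuting positive stable **Z**-transformations map a common interior point of $K$ into the interior. We extend this to finite families that generate a Lie algebra of type R. Conversely, every finite dimensional real Lie algebra that is not of type R yields, after the identity is adjoined, a counterexample on some symmetric cone.

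**Keywords** Z-transformation · Q-property · Isotone projection cone · Simultaneous stability · Lie algebra of type R

**Mathematics Subject Classification** 90C33 · 15B48 · 93D30 · 22E15

## 1 Introduction

A **Z**-matrix whose eigenvalues have positive real parts is a **Q**-matrix: all of its linear complementarity problems are solvable. A product of such matrices is usually not a **Z**-matrix, but it is still a **Q**-matrix. Gowda and Tao [8] placed these facts in the following setting. Let $K$ be a proper cone, with dual $K^*$, in a real inner product space $V$ of dimension $n$. A linear map $L$ on $V$ is a **Z**-*transformation* if $\langle Lx,y\rangle\le 0$ whenever $x\in K$ and $y\in K^*$ are orthogonal. We write $\mathbf{ZQ}(K)$ for the set of **Z**-transformations with the **Q**-property on $K$. By [8], these are exactly the positive stable ones.

Section 4 of [8] contains two theorems about a family $L_1,\dots,L_m\in\mathbf{ZQ}(K)$.

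(A) If $K^*\subseteq K$, then $L_1\cdots L_m$ has the **Q**-property.

(B) If the $L_i$ commute, then some $d$ in the interior $K^\circ$ satisfies $L_id\in K^\circ$ for all $i$. Consequently $\sum L_i$ has the **Q**-property.

Our purpose is to determine how far each hypothesis can be weakened.

Statement (A) goes back to Gowda and Song [7] for Lyapunov and Stein transformations on the semidefinite cone. Sznajder and Gowda [19] studied composite transformations on self-dual cones. We know of no earlier result on whether the inclusion $K^*\subseteq K$ is needed. It turns out that the answer depends on the number of factors:

| Number of factors | Every such product has the **Q**-property if and only if |
|---|---|
| $m=1$ | (no condition) |
| $m=2$ | $K^*\subseteq K$, or $K$ is an isotone projection cone |
| $m\ge3$ | $K^*\subseteq K$, or $n\le2$ |

An *isotone projection cone* is a simplicial cone whose inner facet normals have pairwise nonpositive inner products. The name comes from the theorem of Isac and Németh [10] that these are the proper cones whose metric projection preserves the order of the cone. In all of our counterexamples, each factor differs from the identity by a map of rank one. Restricting the factors to this very small class therefore does not change the table.

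Statement (B) extends the theorem of Narendra and Balakrishnan [17] that commuting stable matrices have a common quadratic Lyapunov function. For that theorem, the best Lie algebraic hypothesis is known. Liberzon, Hespanha and Morse [15] replaced commutativity by solvability. Agrachev and Liberzon [1] showed that a compact Levi factor suffices and that no other Lie algebra is admissible.

A common vector $d$ on a prescribed cone is a different requirement. It amounts to a common linear Lyapunov function for the transposed family, for which De Leenheer [5] gives criteria by convex duality. Solvability does not guarantee it. We show that the exact class consists of the Lie algebras of *type R*, those in which every $\operatorname{ad}X$ has only purely imaginary eigenvalues. This class includes all nilpotent and all compact Lie algebras. The sufficiency proof adapts to semigroups the principle, found in Jenkins [12] and Monod [16], that groups of subexponential growth have fixed points in cones.

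Section 2 collects the tools. Sections 3 and 4 treat products of three and two factors, respectively. Section 5 deals with simultaneous stability and does not depend on Sects. 3 and 4.

## 2 Preliminaries

Throughout, $K$ is a proper cone: it is closed, convex and pointed, with nonempty interior. A vector $x$ lies in $K^\circ$ exactly when $\langle x,y\rangle>0$ for all nonzero $y\in K^*$. We also have
$$K^\circ\cap(K^*)^\circ\ne\emptyset .$$
Otherwise some $h\neq0$ would be nonnegative on $K$ and nonpositive on $K^*$, giving $h\in K^*$ and $\langle h,h\rangle\le0$.

For $a,f\in V$, the map $a\otimes f$ sends $x$ to $\langle f,x\rangle a$. Its transpose is $f\otimes a$.

### 2.1 Complementarity concepts

The problem LCP$(L,K,q)$ asks for $x\in K$ such that $y=Lx+q$ lies in $K^*$ and $\langle x,y\rangle=0$. The map $L$ has the **Q**-*property* if this problem is solvable for every $q$. It has the $\mathbf R_0$-*property* if the problem with $q=0$ has only the solution $x=0$.

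**Theorem 1** ([8], Theorems 6 and 7) *For a **Z**-transformation $L$ on $K$, the following are equivalent:*

(a) *$L$ has the **Q**-property.*

(b) *$L$ is positive stable, that is, its eigenvalues have positive real parts.*

(c) *$L$ is invertible and $L^{-1}(K)\subseteq K$.*

(d) *$Ld\in K^\circ$ for some $d\in K^\circ$.*

The **Z**-property is equivalent to $e^{-tL}(K)\subseteq K$ for all $t\ge0$; see [8, Sect. 3]. Hence $\mathbf{ZQ}(K)$ does not depend on the inner product. If $K$ is simplicial, then in coordinates that identify $K$ with $R^n_+$, this set consists of the nonsingular **M**-matrices [2].

For $a\in K$ and $f\in K^*$, we call
$$(I+a\otimes f)^{-1}=I-\frac{a\otimes f}{1+\langle a,f\rangle}$$
an *elementary transformation*. It is a **Z**-transformation because $a\otimes f$ maps $K$ into $K$. Its eigenvalues are positive, so it belongs to $\mathbf{ZQ}(K)$.

We shall construct the inverses of our counterexamples. Fix $e\in K^\circ$. For invertible $T$, the problem LCP$(T^{-1},K,T^{-1}e)$ reads
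$$x=Ty-e\in K,\qquad y\in K^*,\qquad\langle x,y\rangle=0. \tag{1}$$
Any solution has $y\ne0$, since $-e\notin K$.

### 2.2 Degree theory

We need one standard fact. If a continuous path of maps with the $\mathbf R_0$-property joins $I$ to $L$, then $L$ has the **Q**-property. Indeed, let $\Pi_K$ be the projection onto $K$. Homotopy invariance shows that $x\mapsto x-\Pi_K(x-Lx)$ has degree one at zero, and [8, Theorem 1] applies; see also [6].

### 2.3 Exposed normals

Let $n\ge2$. We say that $b\in K$ *exposes* the unit vector $\nu\in K^*$ if
$$K^*\cap b^\perp=R_+\nu .$$
Equivalently, $b$ is a smooth boundary point of $K$ with inner normal $\nu$. Smooth boundary points are dense in the boundary [18, Sect. 2.2].

Let $\mathcal E$ be the set of exposed unit vectors. Let $\mathcal A\subseteq\mathcal E$ consist of those exposed by some $b\in K\cap(K^*)^\circ$. When distinct vectors $\nu_i\in\mathcal E$ have been chosen, $b_i$ denotes a vector exposing $\nu_i$. Thus
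$$\langle b_i,\nu_i\rangle=0,\qquad\langle b_i,\nu_j\rangle>0\quad(i\ne j). \tag{2}$$

**Lemma 1**

(a) *If $x\notin K$, then $\langle x,\nu\rangle<0$ for some $\nu\in\mathcal E$. If also $x\in K^*$, one can take $\nu\in\mathcal A$.*

(b) *$K^*$ is the closed convex cone generated by $\mathcal E$. In particular, $\mathcal E$ spans $V$.*

(c) *A subset of $\mathcal E$ whose distinct members have nonpositive inner products is linearly independent.*

*Proof* Fix $w\in K^\circ\cap(K^*)^\circ$. The open segment from $w$ to $x$ contains a boundary point $z$ of $K$. Choose smooth boundary points $z_j\to z$ whose normals $\nu_j$ converge to a unit vector $\bar\nu\in K^*$. Then $\langle z,\bar\nu\rangle=0<\langle w,\bar\nu\rangle$, so $\langle x,\nu_j\rangle<0$ for large $j$. If $x\in K^*$, then $z\in(K^*)^\circ$, and $\nu_j\in\mathcal A$ for large $j$. This proves (a), and (b) follows by duality.

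For (c), write a linear relation as $\sum c_i\nu_i=\sum c'_j\nu_j$, with nonnegative coefficients and disjoint index sets. The inner product of the two sides is nonpositive, so both sides vanish. Pairing with $w$ shows that all coefficients vanish. □

### 2.4 Lie algebras

All Lie algebras are real and finite dimensional. Their standard structure theory can be found in [3,4,14].

Type R passes to subalgebras, quotients and direct sums. A semisimple algebra is of type R exactly when it is compact. (For the direct implication, its Killing form is nondegenerate and satisfies $\operatorname{tr}(\operatorname{ad}X)^2\le0$.)

Let $A_1,\dots,A_m$ be linear maps on $V$ generating the Lie algebra $\mathfrak g$. Let $G$ be the corresponding connected subgroup of $GL(V)$, with its Lie group topology. Let $\Sigma$ be the set of finite products of the maps $e^{tA_i}$, $t\ge0$. We use three known results.

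(F1) If every $-A_i$ is positive stable and $\mathfrak g$ has a compact Levi factor, then the systems $\dot x=A_ix$ have a common quadratic Lyapunov function [1]. In particular, $\Sigma$ is bounded in operator norm.

(F2) The set $\Sigma$ has nonempty interior in $G$ [13].

(F3) If $\mathfrak g$ is of type R, then the volume of balls in a left invariant Riemannian metric on $G$ grows at most polynomially in the radius [9,11].

## 3 Products of three or more transformations

The next lemma gives a reason for (1) to be unsolvable. Complementarity forces the direction of $y$ toward a normal $\nu$, while feasibility keeps it away from $\nu$.

**Lemma 2** *Let $b$ expose $\nu$. Suppose that the linear maps $T_k$ satisfy*
$$k^{-2}T_k\to b\otimes v,\qquad k^{-1}T_k^T\nu\to g\qquad(k\to\infty),$$
*where $v\in K^\circ$ and $\langle g,\nu\rangle<0$. Then (1) has no solution with $T=T_k$ once $k$ is large.*

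*Proof* Suppose that $(x_k,y_k)$ is a solution for infinitely many $k$. Passing to a subsequence, let $\hat y_k=y_k/\|y_k\|$ converge to a unit vector $\bar y\in K^*$. From $\langle x_k,\nu\rangle\ge0$ we get
$$0<\frac{\langle e,\nu\rangle}{\|y_k\|}\le\langle T_k^T\nu,\hat y_k\rangle .$$
Therefore $\langle g,\bar y\rangle\ge0$ and $1/\|y_k\|=O(k)$. Complementarity now gives
$$\langle T_k\hat y_k,\hat y_k\rangle=\frac{\langle e,\hat y_k\rangle}{\|y_k\|}=O(k).$$
Dividing by $k^2$ and taking the limit, we obtain $\langle v,\bar y\rangle\langle b,\bar y\rangle=0$. The first factor is positive, so $\bar y=\nu$. This contradicts $\langle g,\nu\rangle<0$. □

**Theorem 2** *Let $K$ be a proper cone in a space of dimension $n$. The following are equivalent:*

(a) *Every finite product of members of $\mathbf{ZQ}(K)$ has the **Q**-property.*

(b) *Every product of three elementary transformations has the **Q**-property.*

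(c) *$K^*\subseteq K$ or $n\le2$.*

*Proof* The implication (a) ⇒ (b) is immediate.

(c) ⇒ (a): The case $K^*\subseteq K$ is [8, Theorem 10]. If $n\le2$, then $K$ is simplicial. A product of two nonsingular **M**-matrices of order at most two has nonpositive off-diagonal entries and a nonnegative inverse. Thus $\mathbf{ZQ}(K)$ is closed under products.

(b) ⇒ (c): Suppose that $n\ge3$ and $K^*\not\subseteq K$. If all inner products between members of $\mathcal E$ were nonnegative, Lemma 1(b) would give $K^*\subseteq K$. So there are $\nu_0,\nu_1\in\mathcal E$ with $\langle\nu_0,\nu_1\rangle<0$. Since $\mathcal E$ spans $V$, it has a third member $\nu_2$.

Choose $w\in K^\circ\cap K^*$, and multiply it by a large positive number so that
$$v:=\nu_2+\langle b_1,\nu_2\rangle w\in K^\circ .$$
Define
$$T_k=(I+k^2b_0\otimes\nu_2)(I+k\,b_2\otimes\nu_1)(I+b_1\otimes w).$$
The inverse of $T_k$ is a product of three elementary transformations. Since $\langle b_2,\nu_2\rangle=0$,
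$$T_k^T=(I+w\otimes b_1)(I+k\,\nu_1\otimes b_2+k^2\nu_2\otimes b_0).$$
Using (2), we find
$$k^{-2}T_k\to b_0\otimes v,\qquad k^{-1}T_k^T\nu_0\to\langle b_2,\nu_0\rangle\,\nu_1 .$$
The last vector has negative inner product with $\nu_0$. By Lemma 2, $T_k^{-1}$ lacks the **Q**-property for large $k$. □

As $I$ is elementary, Theorem 2 settles every fixed number $m\ge3$ of factors. Applying it to both $K$ and $K^*$ gives a characterization of self-duality.

**Corollary 1** *A proper cone $K$ of dimension at least three is self-dual if and only if, for both $C=K$ and $C=K^*$, every product of three members of $\mathbf{ZQ}(C)$ has the **Q**-property on $C$.*

## 4 Products of two transformations

We begin with a positive result not covered by (A).

**Proposition 1** *If $K$ is an isotone projection cone and $L_1,L_2\in\mathbf{ZQ}(K)$, then $L_1L_2$ has the $\mathbf R_0$ and **Q** properties.*

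*Proof* Let $\nu_1,\dots,\nu_n$ be the inner facet normals, and use the coordinates $x_i=\langle x,\nu_i\rangle$. Then $K=R^n_+$, and $L_1,L_2$ are nonsingular **M**-matrices.

Suppose that $x\ne0$ solves LCP$(L_1L_2,K,0)$. Put
$$z=L_2x,\qquad y=L_1z,\qquad\alpha=\{i:z_i>0\}.$$
The set $\alpha$ is nonempty, since $z\le0$ would give $x=L_2^{-1}z\le0$. As $L_2$ is a **Z**-matrix, $x_i>0$ for every $i\in\alpha$.

Write $y=\sum\lambda_j\nu_j$ with $\lambda_j\ge0$. From $0=\langle x,y\rangle=\sum\lambda_jx_j$ we get $\lambda_i=0$ for $i\in\alpha$. Hence
$$y_i=\sum_{j\ne i}\lambda_j\langle\nu_j,\nu_i\rangle\le0\qquad(i\in\alpha).$$
The entries of $z$ outside $\alpha$ are nonpositive, so $(L_1)_{\alpha\alpha}z_\alpha\le y_\alpha\le0$. A principal submatrix of a nonsingular **M**-matrix has a nonnegative inverse. Thus $z_\alpha\le0$, a contradiction. This proves the $\mathbf R_0$-property.

For $0\le t\le1$, the maps $(1-t)I+tL_i$ also lie in $\mathbf{ZQ}(K)$. Their products form a path of $\mathbf R_0$-maps from $I$ to $L_1L_2$, so Sect. 2.2 gives the **Q**-property. □

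For the converse, we use two constructions. Both rely on the following choice of a vector.

**Lemma 3** *Let $\nu\in\mathcal A$ and $\langle h,\nu\rangle>0$. There is $g\in K^*$ such that $\langle g,\nu\rangle<0$ and $g+h\in K^\circ$.*

*Proof* Let $b\in K\cap(K^*)^\circ$ expose $\nu$. The function $\langle b,\cdot\rangle$ is positive on the compact set of unit vectors $y\in K^*$ with $\langle h,y\rangle\le0$. Hence $cb+h\in K^\circ$ for large $c>0$. Take $g=cb-\varepsilon\nu$ with $\varepsilon>0$ small. □

**Proposition 2** *Suppose that $\langle\nu_0,\nu_1\rangle>0$ for some $\nu_0\in\mathcal A$ and $\nu_1\in\mathcal E\setminus\{\nu_0\}$. Then some product of two elementary transformations lacks the **Q**-property.*

*Proof* Take $g$ from Lemma 3 with $\nu=\nu_0$ and $h=\nu_1$. Choose $a\in K$ with $\langle a,\nu_1\rangle=1$, and set
$$\begin{aligned}T_k&=(I+k^2b_0\otimes\nu_1)\bigl(I+(kb_1+a)\otimes g\bigr)\\&=I+(kb_1+a)\otimes g+k^2b_0\otimes(\nu_1+g).\end{aligned}$$
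Then $k^{-2}T_k\to b_0\otimes(\nu_1+g)$ and $k^{-1}T_k^T\nu_0\to\langle b_1,\nu_0\rangle g$. Apply Lemma 2. □

When Proposition 2 does not apply, the cone splits orthogonally.

**Lemma 4** *Suppose that $\langle\nu,\mu\rangle\le0$ for all $\nu\in\mathcal A$ and $\mu\in\mathcal E\setminus\{\nu\}$. Then every member of $\mathcal E\setminus\mathcal A$ lies in $K$ and is orthogonal to $\mathcal A$.*

*Proof* By Lemma 1(c), $\mathcal A$ is finite. Let $C$ be the convex cone that it generates. Lemma 1(a) gives $K^*\cap C^*\subseteq K$. The cone $K+C$ is closed because $K\cap(-C)\subseteq K\cap(-K^*)=\{0\}$. Taking duals, we therefore get $K^*\subseteq K+C$.

Let $\mu\in\mathcal E\setminus\mathcal A$, and write $\mu=x+c$ with $x\in K$ and $c\in C$. Then
$$0\ge\langle\mu,c\rangle=\langle x,c\rangle+\|c\|^2\ge\|c\|^2 .$$
Thus $\mu=x\in K$. For $\nu\in\mathcal A$, it follows that $\langle\mu,\nu\rangle\ge0$, and the hypothesis forces equality. □

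**Proposition 3** *Assume the hypothesis of Lemma 4 and that $\mathcal A\ne\emptyset$. Suppose that $\langle\nu_1,\nu_2\rangle>0$ for two distinct vectors $\nu_1,\nu_2\in\mathcal E\setminus\mathcal A$. Then some product of two elementary transformations lacks the **Q**-property.*

*Proof* Fix $\nu_0\in\mathcal A$, and let $P$ be the orthogonal projection onto the span of $\mathcal A$. By Lemmas 1(b) and 4, both $P$ and $I-P$ map $K^*$ into itself. Put $b=Pb_0+(I-P)b_1$. For $y\in K^*$,
$$\langle b,y\rangle=\langle b_0,Py\rangle+\langle b_1,(I-P)y\rangle$$
is a sum of nonnegative terms. Consequently
$$b\in K,\qquad K^*\cap b^\perp=R_+\nu_0+R_+\nu_1. \tag{3}$$

Scale $b_2$ so that $\langle b_2,\nu_0\rangle=1$. Put $\gamma=\langle b_2,\nu_1\rangle>0$ and $h=\gamma\nu_0-\nu_1$. Since $\langle h,\nu_0\rangle=\gamma$, Lemma 3 provides $g\in K^*$ with $\langle g,\nu_0\rangle<0$ and $g+h\in K^\circ$. Define
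$$T_k=\bigl(I+(k^2b+kb_0)\otimes(\nu_0+\nu_2)\bigr)(I+k\,b_2\otimes g).$$

Suppose that (1) is solvable with $T=T_k$ for infinitely many $k$. Divide each solution by the norm of its second component, and suppress the index $k$. We obtain a unit vector $y\in K^*$ and a number $s>0$ such that
$$x=z+t(k^2b+kb_0)-se\in K,\qquad\langle x,y\rangle=0,$$
where
$$z=y+k\langle g,y\rangle b_2,\qquad t=\langle\nu_0+\nu_2,z\rangle .$$
We may assume that $y\to\bar y$. The positive constants $C_1,C_2,C_3$ below do not depend on $k$.

*Step 1: basic estimates.* Put $r=\langle\nu_0,z\rangle$. The inequality $\langle x,\nu_0\rangle\ge0$ gives $r\ge s\langle e,\nu_0\rangle>0$. Since $\nu_2\in K$, we have
$$t=r+\langle\nu_2,y\rangle\ge r>0,\qquad k\langle g,y\rangle=r-\langle\nu_0,y\rangle. \tag{4}$$
It follows that $\|z-se\|\le C_1(1+t)$. Complementarity then yields
$$k^2\langle b,y\rangle+k\langle b_0,y\rangle\le C_1(1+1/t). \tag{5}$$
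Both terms on the left are nonnegative.

*Step 2: $1/t=O(k)$.* By (4), $\langle\nu_1,z\rangle=\gamma r-\langle h,y\rangle$. The inequality $\langle x,\nu_1\rangle\ge0$ therefore gives
$$\langle h,y\rangle\le\gamma r+kt\langle b_0,\nu_1\rangle\le C_2kt .$$
Also $\langle g,y\rangle\le(t+1)/k$ by (4). Hence $\langle g+h,y\rangle\le C_3kt+1/k$. The left side has a positive lower bound because $g+h\in K^\circ$. So $kt$ is bounded away from zero for large $k$.

*Step 3: the contradiction.* Step 2 and (5) imply $\langle b,\bar y\rangle=0$. By (3), $\bar y=\lambda_0\nu_0+\lambda_1\nu_1$ with $\lambda_0,\lambda_1\ge0$. From (4) we have $\langle g,y\rangle\ge-1/k$, so $\langle g,\bar y\rangle\ge0$. As $\langle g,\nu_0\rangle<0$, this forces $\lambda_1>0$. Using (4) once more,
$$\liminf t\ge\langle\nu_2,\bar y\rangle=\lambda_1\langle\nu_1,\nu_2\rangle>0 .$$
The right side of (5) is thus bounded, and $\langle b_0,\bar y\rangle=0$. But $\langle b_0,\bar y\rangle=\lambda_1\langle b_0,\nu_1\rangle>0$. Hence $T_k^{-1}$ lacks the **Q**-property for large $k$. □

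**Theorem 3** *For a proper cone $K$, the following are equivalent:*

(a) *Every product of two members of $\mathbf{ZQ}(K)$ has the **Q**-property.*

(b) *Every product of two elementary transformations has the **Q**-property.*

(c) *$K^*\subseteq K$, or $K$ is an isotone projection cone.*

*Proof* Proposition 1 and [8, Theorem 10] give (c) ⇒ (a), and (a) ⇒ (b) is immediate.

Suppose that (c) fails. Then $n\ge2$, and $\mathcal A\ne\emptyset$ by Lemma 1(a). Some two distinct members of $\mathcal E$ have positive inner product. Otherwise Lemma 1(b,c) would make $\mathcal E$ a basis generating $K^*$, and $K$ would be an isotone projection cone. If some such pair contains a member of $\mathcal A$, Proposition 2 shows that (b) fails. If none does, the hypotheses of Proposition 3 hold, and again (b) fails. □

*Example 1* For $n\ge3$, the cone $\{x\in R^n:x_1\ge\dots\ge x_n\ge0\}$ is an isotone projection cone that does not contain its dual. Every product of two members of $\mathbf{ZQ}(K)$ has the **Q**-property, while some product of three does not.

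*Example 2* Let $K$ be a circular cone of half-angle $\theta\in(0,\pi/2)$ in $R^n$, $n\ge3$. If $\theta\ge\pi/4$, all finite products have the **Q**-property. For every $\theta<\pi/4$, the property already fails for two factors. It also fails for two factors on the completely positive and doubly nonnegative cones of order at least two, with the trace inner product. These cones are not polyhedral and are strictly contained in their duals.

## 5 Simultaneous stability

The solvability criterion of [15] does not carry over to statement (B).

*Example 3* On $R^2_+$, consider the nonsingular **M**-matrices
$$L_1=\begin{bmatrix}1&-1\\0&2\end{bmatrix},\qquad L_2=\begin{bmatrix}2&0\\-1&1\end{bmatrix}.$$
They share the left eigenvector $(1,1)$, so they generate a solvable Lie algebra. However, $L_1d>0$ requires $d_1>d_2$, whereas $L_2d>0$ requires $d_2>d_1$.

**Theorem 4** *Let $K$ be a proper cone. Suppose that $L_1,\dots,L_m\in\mathbf{ZQ}(K)$ generate a Lie algebra of type R. Then there is $d\in K^\circ$ such that $L_id\in K^\circ$ for all $i$.*

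*Proof* Choose $\delta>0$ so that every $L_i-\delta I$ is positive stable, and put $A_i=\delta I-L_i$. Since $I$ is central, the $A_i$ also generate an algebra of type R. Its Levi factor is compact. Define $G$ and $\Sigma$ as in Sect. 2.4.

Every member of $\Sigma$ is invertible and maps $K$ into $K$, so it maps $K^\circ$ into $K^\circ$. Let $U$ be the interior of $\Sigma$ in $G$. By (F1) and (F2), $U$ is nonempty and bounded in operator norm. Moreover, $HU\subseteq U$ for $H\in\Sigma$.

Fix a left invariant Riemannian metric on $G$. Let $\mu$ be its volume measure, and let $\ell(P)$ be the distance from $I$ to $P$. Then, for some $c>0$,
$$\ell(HP)\le\ell(H)+\ell(P),\qquad\ell(e^{tA_i})\le ct\quad(t\ge0).$$
Choose $0<\varepsilon<\delta/c$ and $u\in K^\circ$, and set
$$d=\int_Ue^{-\varepsilon\ell(P)}\,Pu\;d\mu(P).$$
The integral converges by (F3) and the boundedness of $U$. Its inner product with each nonzero member of $K^*$ is positive, so $d\in K^\circ$.

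Write $\le$ for the order induced by $K$, and let $H=e^{tA_i}$ with $t\ge0$. The bounds on $\ell$ and the left invariance of $\mu$ give
$$Hd\le e^{\varepsilon ct}\int_Ue^{-\varepsilon\ell(HP)}HPu\,d\mu(P)=e^{\varepsilon ct}\int_{HU}e^{-\varepsilon\ell(P)}Pu\,d\mu(P)\le e^{\varepsilon ct}d .$$
Subtract $d$, divide by $t$ and let $t\downarrow0$. We get $A_id\le\varepsilon c\,d$. Hence $L_id\ge(\delta-\varepsilon c)d$, and so $L_id\in K^\circ$. □

*Remark 1* Under the hypotheses of Theorem 4, every convex combination of the $L_i$ has the **Q**-property, by Theorem 1. Applying Theorem 4 to the maps $L_i^T$ on $K^*$ gives a common linear Lyapunov function on $K$ for the systems $\dot x=-L_ix$.

To show that type R cannot be weakened, we identify two ways in which it can fail.

**Lemma 5** *If a Lie algebra $\mathfrak g$ is not of type R, then at least one of the following holds.*

(i) *$\mathfrak g$ contains a copy of $\mathfrak{sl}_2(R)$.*

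(ii) *For some Euclidean space $W\neq\{0\}$, there is a representation of $\mathfrak g$ on $R\times W$ of the form*
$$\pi_0(X)(s,\xi)=\bigl(0,\ \chi(X)\xi+J(X)\xi+s\,w(X)\bigr).$$
*Here $\chi:\mathfrak g\to R$ is a nonzero Lie algebra homomorphism, each $J(X)$ is skew-symmetric, and no vector $(1,\xi)$ is annihilated by all of $\pi_0(\mathfrak g)$.*

*Proof* Among the quotients of $\mathfrak g$ that are not of type R, choose $\mathfrak h$ of least dimension. Let $\mathfrak a$ be a minimal nonzero ideal of $\mathfrak h$. Then $\mathfrak h/\mathfrak a$ is of type R, so some $\operatorname{ad}X$ has an eigenvalue with nonzero real part on $\mathfrak a$. By minimality, $\mathfrak a$ is semisimple or abelian.

If $\mathfrak a$ is semisimple, it is a direct summand of $\mathfrak h$. It is then a noncompact semisimple quotient of $\mathfrak g$. By Levi's theorem it embeds in $\mathfrak g$. Every noncompact semisimple algebra contains $\mathfrak{sl}_2(R)$, so (i) holds.

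Now let $\mathfrak a$ be abelian, and put $W=\mathfrak a$. The algebra $\mathfrak h/\mathfrak a$ acts irreducibly on $W$. Its image is therefore reductive, say $\mathfrak z\oplus\mathfrak s$ with $\mathfrak z$ central and $\mathfrak s$ semisimple. The image is of type R, so $\mathfrak s$ is compact.

By Schur's lemma, the associative algebra generated by $I$ and $\mathfrak z$ is the real or the complex field. Its elements of modulus one commute with the compact group generated by $\mathfrak s$. Average an inner product on $W$ over both groups. We obtain
$$\operatorname{ad}X|_W=\chi(X)I+J(X)\qquad(X\in\mathfrak h),$$
with $J(X)$ skew-symmetric. The function $\chi$ is a normalized trace, hence a homomorphism. It is nonzero because some eigenvalue on $W$ has nonzero real part.

Choose $X_0$ with $\chi(X_0)=1$. The eigenvalues of $\operatorname{ad}X_0$ have real part one on $W$ and real part zero on $\mathfrak h/W$. Let $\mathfrak h_0$ be the real spectral subspace of $\operatorname{ad}X_0$ belonging to the purely imaginary eigenvalues. Since $\operatorname{ad}X_0$ is a derivation, $\mathfrak h_0$ is a subalgebra. It is complementary to $W$. Therefore
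$$\pi_0(Y+w)(s,\xi)=(0,[Y,\xi]+sw)\qquad(Y\in\mathfrak h_0,\ w\in W)$$
defines a representation of $\mathfrak h$. For $w\ne0$, we have $\pi_0(w)(1,\xi)=(0,w)\ne0$. Composing with $\mathfrak g\to\mathfrak h$ gives (ii). □

**Theorem 5** *Let $\mathfrak g$ be a Lie algebra that is not of type R. There are a symmetric cone $K$ and maps $L_1,\dots,L_m\in\mathbf{ZQ}(K)$ such that:*

(a) *$I,L_1,\dots,L_m$ span a Lie algebra isomorphic to $R\oplus\mathfrak g$;*

(b) *no $d\in K^\circ$ satisfies $L_id\in K^\circ$ for all $i$.*

*Proof* By Ado's theorem, $\mathfrak g$ has a faithful representation $\sigma$ by real $N\times N$ matrices. After adding a trivial summand, we may assume that their last rows and columns vanish. On the space $\mathcal S^N$ of symmetric matrices, define
$$\Lambda(X)Y=\sigma(X)Y+Y\sigma(X)^T .$$
This representation is faithful. Its image does not contain $I$, because it annihilates $\operatorname{diag}(0,\dots,0,1)$. Every $\Lambda(X)$ is a Lyapunov transformation, hence a **Z**-transformation on the semidefinite cone $\mathcal S^N_+$ [8, Example 2]. We treat the two cases of Lemma 5.

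*Case (i).* Here we use the $\mathfrak{sl}_2(R)$ obstruction of [1]. Extend the two standard nilpotent generators $X_1,X_2$ of $\mathfrak{sl}_2(R)$ to a basis $X_1,\dots,X_m$ of $\mathfrak g$. By the representation theory of $\mathfrak{sl}_2(R)$, the maps $\Lambda(X_1)$ and $\Lambda(X_2)$ are nilpotent, while their sum has a real eigenvalue at most $-1$. Put
$$L_i=\tfrac14I+\Lambda(X_i)\quad(i=1,2),\qquad L_i=cI+\Lambda(X_i)\quad(i>2).$$
For large $c$, all these maps belong to $\mathbf{ZQ}(\mathcal S^N_+)$, and (a) holds. The **Z**-transformation $L_1+L_2$ has a negative eigenvalue. Theorem 1 now gives (b).

*Case (ii).* Choose a basis $X_1,\dots,X_m$ of $\mathfrak g$ with $\chi(X_i)=1$ for all $i$. Rescale the inner product of $W$ so that $\|w(X_i)\|\le1$. Let $\mathcal L=\{(s,\xi):\|\xi\|\le s\}$ be the Lorentz cone.

Up to positive scalars, the nonzero orthogonal pairs in $\mathcal L$ are $(1,\xi)$ and $(1,-\xi)$ with $\|\xi\|=1$. For such a pair,
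$$\langle\pi_0(X_i)(1,\xi),(1,-\xi)\rangle=-1-\langle w(X_i),\xi\rangle\le0 .$$
Thus $\pi_0(X_i)$ is a **Z**-transformation on $\mathcal L$. Its eigenvalues have real part zero or one.

Choose $c$ so that every $\Lambda(X_i)+cI$ is positive stable. On $K=\mathcal L\times\mathcal S^N_+$, define
$$\pi(X)=\pi_0(X)\oplus\bigl(\Lambda(X)+c\chi(X)I\bigr),\qquad L_i=\varepsilon I+\pi(X_i).$$
Then $L_i\in\mathbf{ZQ}(K)$ for every $\varepsilon>0$. The representation $\pi$ is faithful: $\pi(X)=0$ gives $\chi(X)=0$ by taking the trace of $\pi_0(X)$, and then $\Lambda(X)=0$. Its image does not contain $I$, since every $\pi_0(X)$ is singular. This proves (a).

Suppose that (b) fails along a sequence $\varepsilon\downarrow0$. Scale each corresponding vector $d$ so that its Lorentz component is $(1,\xi_\varepsilon)$. Then $\|\xi_\varepsilon\|<1$ and
$$\|(1+\varepsilon)\xi_\varepsilon+J(X_i)\xi_\varepsilon+w(X_i)\|<\varepsilon\qquad(i=1,\dots,m).$$
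A limit point $\xi$ of the vectors $\xi_\varepsilon$ satisfies $\pi_0(X_i)(1,\xi)=0$ for all $i$. This contradicts Lemma 5(ii). Hence (b) holds for all sufficiently small $\varepsilon$. □

*Remark 2* Adjoining $I$ does not affect whether an algebra of linear maps is of type R. By Theorems 4 and 5, type R is therefore the weakest condition on the abstract Lie algebra generated by $I,L_1,\dots,L_m$ that guarantees a common vector $d$ on every proper cone. It remains the weakest if only symmetric cones are admitted.

**Concluding remarks and open problems.** In dimension at least three, the hypothesis $K^*\subseteq K$ in (A) is necessary as soon as three factors are allowed. With two factors, the isotone projection cones are the only additional cases. In (B), commutativity can be weakened to type R and no further, in the sense of Remark 2.

Two related questions are not settled here. Our product counterexamples use different factors, and we do not know which cones make every power of a single member of $\mathbf{ZQ}(K)$ have the **Q**-property. Also, the cone in Theorem 5 depends on $\mathfrak g$. It would be of interest to find the admissible Lie algebras when only polyhedral cones are allowed.
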